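# Exact Pilot Requirements for Off-Grid Channel Estimation in Massive MIMO-OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many pilot tones $N_f$ and OFDM symbols $N_t$ are needed to estimate every channel with at most $S$ paths, when the paths lie on no grid and may be arbitrarily close. The transmitter has a linear array of at least $2S$ antennas and uses at most $Q$ different complex pilot matrices across the tones. For angles confined to a sector, noiseless identification is possible if and only if $N_f\ge 2S$ and $QN_t\ge 2S$. When angles and delays both fill their unambiguous ranges, exactly one more condition appears: $N_tN_f\ge 3S$. Further, an estimation error proportional to the noise requires $N_tN_f\ge 3S-1$. With $Q$ unrestricted, this bound is attained on every sector when the delay spread is less than $1/(3S-2)$ of the symbol duration. Finally, a sufficient condition is given for random pilots and arrays of any size.**

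## I. Introduction

A wideband massive MIMO channel has many coefficients, but they are often generated by few propagation paths. Training schemes exploit this to save spectral resources. Shakeri *et al.* [1] considered training on $N_f$ tones in each of $N_t$ OFDM symbols, and asked whether performance is governed by $N_{tr}=N_tN_f$ alone. In their *distinct block diagonal* (DBD) model the pilots change from tone to tone. In their *repetitive block diagonal* (RBD) model they do not. Their analysis gives a sufficient condition for the DBD model after the channel has been discretized on an angle-delay grid.

Physical paths do not lie on a grid, and they tend to cluster. This leads to the question studied here: *For which pairs $(N_t,N_f)$ can one fixed set of pilots determine every channel with $S$ physical paths, and how does the answer depend on the number of different pilot matrices?*

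Earlier work gives upper bounds. Off-grid delays can be estimated with separate pilots for each antenna [2], and hierarchical sparsity reduces the overhead for discretized channels [3]. In two-dimensional harmonic retrieval, $O(S)$ samples determine almost every configuration [4]. The method of Cuyt and Lee [5] uses $3S$ samples when certain projections of the paths do not collide, and takes further samples when they do. The smallest fixed sample set we know of that determines *every* configuration has size $O(S\log S)$ [6]. For unconstrained linear measurements, the problem is that of constructing $2S$-regular maps [7], [8]. The construction in [8] uses $4S-1$ measurements in two complex variables. Points in a real plane can be found from $2S$ complex moments, as in [9]. An OFDM pilot is more constrained, since it sees only one frequency.

Our first result answers the question for arrays of at least $2S$ antennas. The RBD model needs exactly $4S^2$ pilots. The DBD model needs exactly $2S$ if the angles lie in a sector, and exactly $3S$ if angles and delays both fill their unambiguous ranges. In these two settings we find all feasible pairs $(N_t,N_f)$, for every number of different pilot matrices. The pilots and decoders are explicit.

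Our second result concerns noise. For the same arrays, no $3S-2$ linear measurements of any kind give an error proportional to the noise for all $S$-path channels. On a sector with a short delay spread, $3S-1$ DBD pilots do. The constant of proportionality does not depend on the separation of the paths, but we do not estimate its size.

Several ideas are borrowed. Encoding two real coordinates in one complex node appears in [9], and single-symbol training with frequency-dependent beams appears in [10]. Dirac combs are classical obstructions to sparse recovery [11]. The use of punctual Hilbert schemes and rescaling for upper bounds follows [8]. Odd intersection numbers were used for lower bounds in phase retrieval in [12].

*Notational Convention:* Matrices are bold upper-case letters, $\|\cdot\|$ is the Euclidean norm of all entries, and $\mathrm j=\sqrt{-1}$. The unit circle is $\mathbb T$, and $r\triangleq 2S$ throughout. Semialgebraic sets are measured by real dimension. Vector spaces and complex varieties are measured by complex dimension.

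## II. Problem Formulation

Consider the physical model of [1], with $N_T$ transmit antennas, symbol duration $T$, and $N_0\ge 3S$ subcarriers. A path with delay $\tau$ and normalized angle of departure $\theta$ is represented by
$$(z,w)=(e^{-\mathrm j2\pi\tau/T},e^{\mathrm j2\pi\theta})\in\mathbb T^2 .$$
Delays lie in $[0,\lambda T]$, where $0<\lambda\le1$. The variable $w$ lies in a set $\Theta$. This set is either $\mathbb T$ or a *sector*, meaning a proper closed arc of positive length. The channel to one receive antenna is
$$\mathbf G(f,m)=\sum_{s=1}^{S}\beta_s z_s^f w_s^m,\qquad 0\le f<N_0,\quad 0\le m<N_T, \tag{1}$$
with $\beta_s\in\mathbb C$. We call the matrix $(z^fw^m)_{f,m}$ an *atom*, and write $\mathcal C_S$ for the set of matrices (1).

One receive antenna suffices for our purposes. Positive results apply to each antenna separately, and counterexamples extend by giving all paths the same angle of arrival.

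A *design* consists of $N_f\le N_0$ tones and a matrix $\mathbf X_f\in\mathbb C^{N_t\times N_T}$ for each of them. Its noiseless output is
$$\Phi(\mathbf G)=\big(\mathbf X_f\,\mathbf G(f,:)^\top\big)_f . \tag{2}$$
A row $(x_m)$ of $\mathbf X_f$ defines a *beam* $p(w)=\sum_m x_mw^m$ and a *pilot* $z^fp(w)$. The corresponding observation is $\sum_s\beta_sz_s^fp(w_s)$.

A design has *order at most $Q$* if the matrices $\mathbf X_f$ have at most $Q$ different row spaces. The RBD model has $Q=1$. By the DBD model we mean that $Q$ is unrestricted.

A design is *identifying* if $\Phi$ is injective on $\mathcal C_S$. It is *stable* if there is a finite $C$ such that
$$\|\mathbf G-\mathbf G'\|\le C\,\|\Phi(\mathbf G)-\Phi(\mathbf G')\|\qquad\text{for all }\mathbf G,\mathbf G'\in\mathcal C_S. \tag{3}$$
Under (3), if the noise has norm at most $\eta$, any $S$-path channel that fits the data within $\eta$ has error at most $2C\eta$. Conversely, suppose some estimator has error at most a constant times the noise norm. Then (3) follows by regarding $\Phi(\mathbf G'-\mathbf G)$ as noise.

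Section III determines when identifying designs exist, and Section IV treats stable designs.

## III. Channel Identification Under the DBD and RBD Models

We begin by restating both properties in terms of the kernel of $\Phi$.

**Proposition 1.** *A design is identifying if and only if $\ker\Phi\cap\mathcal C_{r}=\{0\}$. It is stable if and only if $\ker\Phi\cap\operatorname{cl}\mathcal C_{r}=\{0\}$. If $N_T\ge r$, any $r$ distinct atoms are linearly independent.*

*Proof:* We have $\mathcal C_S-\mathcal C_S=\mathcal C_r$, and the unit sphere of the closed cone $\operatorname{cl}\mathcal C_r$ is compact. The last claim holds because polynomials of total degree less than $r$ interpolate arbitrary values at $r$ points. ∎

**Theorem 1.** *Let $N_T\ge2S$.*

*(a) If $\Theta$ is a sector, then for every $\lambda$ an identifying design of order at most $Q$ exists if and only if*
$$N_f\ge2S\quad\text{and}\quad QN_t\ge2S. \tag{4}$$

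*(b) If $\Theta=\mathbb T$ and $\lambda=1$, such a design exists if and only if*
$$N_f\ge2S,\qquad QN_t\ge2S,\quad\text{and}\quad N_tN_f\ge3S. \tag{5}$$
*For $\Theta=\mathbb T$ and $\lambda<1$, (5) remains sufficient and (4) remains necessary.*

*In each sufficient case, the paths can be computed by linear algebra and at most three univariate root-finding steps.*

The proof uses two lower bounds and one decoding lemma. All three lemmas assume $N_T\ge2S$.

**Lemma 1.** *Every identifying design of order at most $Q$ satisfies (4).*

*Proof:* Take $r$ paths with one angle and distinct delays. Their output vanishes if $\sum_s\beta_sz_s^f=0$ on each pilot tone. These equations have a nonzero solution when $N_f<r$.

Next take $r$ paths with one delay and distinct angles. Their output vanishes if $\sum_s\beta_sp(w_s)=0$ for every beam $p$. The beams span a space of dimension at most $QN_t$, so there is a nonzero solution when $QN_t<r$. In both cases, Proposition 1 applies. ∎

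**Lemma 2.** *If $\Theta=\mathbb T$ and $\lambda=1$, every identifying design has $N_{tr}\ge3S$.*

*Proof:* Suppose $N_{tr}<3S$. Then the tones in some residue class $c$ modulo $S$ carry at most two pilots in total. Adding zero pilots if necessary, write these as $z^{c+Sg_1}p_1(w)$ and $z^{c+Sg_2}p_2(w)$. Put
$$F(\zeta,w)=\big(\zeta^{g_1}p_1(w),\ \zeta^{g_2}p_2(w)\big).$$

We claim that $F$ takes linearly dependent values at two distinct points of $\mathbb T^2$. If $g_1=g_2$, use two points with the same $w$. If $p_1p_2$ vanishes at some $w\in\mathbb T$, use two points with that $w$. Otherwise, $|p_2/p_1|$ is a continuous real function on a circle, so it agrees at two points $w_1\ne w_2$. Since $g_1\neq g_2$, we can then choose $\zeta_1,\zeta_2$ so that $\zeta^{g_2-g_1}p_2(w)/p_1(w)$ agrees at $(\zeta_1,w_1)$ and $(\zeta_2,w_2)$. This proves the claim.

Let $\gamma_1F(\zeta_1,w_1)+\gamma_2F(\zeta_2,w_2)=0$ be the dependence. For $i=1,2$ and each solution of $z^S=\zeta_i$, place a path at $(z,w_i)$ with gain $\gamma_iz^{-c}$. These $2S$ points are distinct, so the channel is nonzero. Moreover,
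$$\sum_{z^S=\zeta}z^{f-c}=\begin{cases}S\zeta^{(f-c)/S},& f\equiv c \pmod S,\\ 0,&\text{otherwise.}\end{cases}$$
Pilots outside the class $c$ therefore observe zero. The two inside it observe zero by the choice of $\gamma_1,\gamma_2$. ∎

The next lemma is Prony's method in the errors-and-erasures form of [13]. For a finitely supported function $\mu$ on $\mathbb C\setminus\{0\}$, its $i$th moment is $\sum_u\mu(u)u^i$.

**Lemma 3.** *Suppose $\mu$ is supported on a known set of $a$ points and at most $b$ other points. Its first $a+2b$ moments determine it, using linear algebra and one root-finding step.*

*Proof:* Let $A$ be the monic polynomial whose roots are the known points. The data give the first $2b$ moments of $A\mu$, which has at most $b$ support points. Prony's method finds these points. A Vandermonde system then gives all values of $\mu$. ∎

*Proof of Theorem 1:* Necessity follows from Lemmas 1 and 2. For sufficiency we give three designs. Unused symbols and tones are filled by repeating rows and matrices, which does not increase the order. All beams have degree less than $2S$.

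*1) One symbol and a sector.* Choose a Möbius map $\rho=\rho_1/\rho_0$, with $\rho_0,\rho_1$ of degree at most one, that maps $\Theta$ bijectively onto $[1,2]$. On tone $f=0,\dots,2S-1$, send the beam $\rho_1^f\rho_0^{2S-1-f}$. The observations are
$$\sum_s\beta_s\rho_0(w_s)^{2S-1}u_s^f,\qquad u_s=z_s\rho(w_s).$$
Lemma 3 recovers the nodes $u_s$ and their weights. The modulus of $u_s$ determines $w_s$, and its phase determines $z_s$. This design has order at most $2S$.

*Common step for the full circle.* Put
$$v=2S+w,\qquad u=zv .$$
Since $|u|=|v|$, the value of $u$ determines
$$v+\bar v=\frac{|u|^2+4S^2-1}{2S}. \tag{6}$$
Each fiber of $(z,w)\mapsto u$ thus has at most two points, namely $(u/v,w)$ and $(u/\bar v,\bar w)$.

For a function $\phi$ on $\mathbb T^2$, define
$$\mu_\phi(u)=\sum_{s:\,u_s=u}\beta_s\phi(z_s,w_s).$$
Both remaining designs include the pilots $u^0,\dots,u^{2S-1}$, which determine $\mu_1$. Let $a$ be the size of its support. Let $b$ count the other fibers that contain paths. Each of these contains two paths whose gains cancel, so
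$$a+2b\le S. \tag{7}$$
It suffices to recover $\mu_\phi$ for one function $\phi$ that separates the points of every two-point fiber. The gains then follow from linear systems of size at most two.

*2) One symbol and the full circle.* On tone $f=0,\dots,3S-1$, send the beam $v^{f\bmod 2S}$. The order is at most $2S$. The last $S$ pilots are $z^{2S}u^i$ for $0\le i<S$. By (7) and Lemma 3, they determine $\mu_{z^{2S}}$.

On a two-point fiber,
$$0<|\arg v|\le\arcsin\frac1{2S}\le\frac{\pi}{4S}.$$
Hence $v^{2S}\ne\bar v^{2S}$, and $z^{2S}$ separates the two points.

*3) At least two symbols.* Put $n=\min\{N_t,2S\}\geq2$. Split $\{0,\dots,2S-1\}$ into consecutive blocks of length $n$, with the last possibly shorter. By (4), there are at most $Q$ blocks. On tone $f<2S$, send the beams $v^m$ for all $m$ in the block containing $f$.

Let $\omega=e^{\mathrm j2\pi/n}$ and $(\Delta\mu)(u)=\mu(u)-\mu(u/\omega)$. The operator $\Delta$ multiplies the $i$th moment by $1-\omega^i$, which vanishes when $n\mid i$. For every other $i<2S$, the indices $i-1$ and $i$ lie in one block. In that case
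$$z^{-1}u^i=z^{i-1}v^i\quad\text{and}\quad v^{-1}u^i=z^iv^{i-1}$$
are pilots. We therefore know the first $2S$ moments of both $\Delta\mu_{1/z}$ and $\Delta\mu_{1/v}$. Each is supported on at most $2a$ known points and $2b$ other points. By (7) and Lemma 3, both are determined.

Finally, $1/z+\bar u/v=(v+\bar v)/u$. By (6), the function $\kappa=\mu_{1/z}+\bar u\mu_{1/v}$ can be computed from $\mu_1$. Expanding gives
$$\Delta\kappa=\Delta\mu_{1/z}+\omega\bar u\,\Delta\mu_{1/v}+(1-\omega)\bar u\,\mu_{1/v}.$$
Since $\omega\ne1$, this determines $\mu_{1/v}$. The function $1/v$ separates the points of each fiber, which completes the proof. ∎

### A. Discussion

Setting $Q=1$ shows that the RBD model needs a $2S\times2S$ block of pilots. Each additional pilot matrix shortens the training, with $N_t=\lceil2S/Q\rceil$ sufficing. Only the row spaces matter. In particular, the pilots $\mathbf X_f^0\mathbf B$ of [1, Sec. II], with invertible $\mathbf X_f^0$ and a common beamformer $\mathbf B$, have order one. They obey the RBD bound even though they differ across tones. This does not apply to the independent blocks of [1, Sec. III].

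For large $S$, beamforming is needed to reach $3S$. Suppose $\Theta=\mathbb T$, $\lambda=1$, and each observation is a single entry $\mathbf G(f,m)$. Let $p\le2S$ be prime. The indicator of a line $af+bm\equiv c\pmod p$ is a channel with $p$ paths. The sampled positions must therefore meet every line of $\mathbb F_p^2$, which takes at least $2p-1$ points [14]. Entry sampling thus needs at least $(4-o(1))S$ observations.

## IV. Stable Channel Estimation Under the DBD Model

By Proposition 1, a stable design must also detect limits of colliding paths. Define
$$\Lambda=\lfloor\lambda(N_f-1)\rfloor,\qquad N_f'=N_f-\Lambda .$$

**Theorem 2.** *Let $N_T\ge2S$.*

*(a) For every $\Theta$ and $\lambda$, a complex-linear map satisfying (3) has at least $3S-1$ outputs. In particular, every stable design satisfies*
$$N_f\ge2S\quad\text{and}\quad N_tN_f\ge3S-1. \tag{8}$$

*(b) If $\Theta$ is a sector, a stable DBD design exists whenever $N_f'\ge2S$ and $N_tN_f'\ge3S-1$.*

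*Consequently, on a sector with $\lambda<1/(3S-2)$, a stable DBD design exists if and only if (8) holds.*

**Theorem 3.** *Let $N_T$ and $\Theta$ be arbitrary, and use the tones $0,\dots,N_f-1$. If*
$$N_t\,(N_f'-2S+1)\ge2S, \tag{9}$$
*then Lebesgue-almost every choice of the matrices $\mathbf X_f$ is stable.*

We describe collisions by finite subschemes. A subscheme $Z\subset\mathbb C^2$ of length $n$ is given by an ideal whose quotient algebra $\mathcal O_Z$ has dimension $n$. We use the following published facts.

* **(H1)** These subschemes form a variety $\mathrm{Hilb}^n$ defined over $\mathbb R$. The map sending $Z$ to its support with multiplicities is proper. The subschemes supported at one fixed point form a projective variety $H_n$, whose inclusion in $\mathrm{Hilb}^n$ is a homotopy equivalence [15].
* **(H2)** The variety $H_n$ is irreducible of dimension $n-1$. The *curvilinear* subschemes form a dense open subset. In coordinates centered at the point, and up to exchanging $x$ and $y$, these have ideals $(y-\phi(x),x^n)$ with $\phi(0)=0$ [16].
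* **(H3)** Filter the center of the integral group ring of $\mathfrak S_n$ by giving degree $i$ to permutations with $n-i$ cycles. The associated graded ring is isomorphic to $H^{*}(\mathrm{Hilb}^n;\mathbb Z)$, with degrees doubled. The $i$th Chern class of the bundle with fibers $\mathcal O_Z$ corresponds to $(-1)^i$ times the sum of the permutations of degree $i$ [17].

Regard a channel as a linear functional on $\mathcal P=\operatorname{span}\{z^fw^m: 0\le f<N_0,\ 0\le m<N_T\}$. Suppose $N_T\ge r$ and $Z$ has length $r$. Then $\mathcal P\to\mathcal O_Z$ is onto, because the images of the polynomials of degree at most $d$ grow strictly with $d$ until they fill $\mathcal O_Z$. The dual of $\mathcal O_Z$ is thus an $r$-dimensional subspace $V_Z\subset\mathcal P^*$ that depends algebraically on $Z$. If $Z$ consists of distinct points, $V_Z$ is the span of their atoms.

Real coordinates are obtained from
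$$z=z_0\frac{1+\mathrm jx}{1-\mathrm jx},\qquad w=w_0\frac{1+\mathrm jy}{1-\mathrm jy}, \tag{10}$$
where $z_0,w_0\in\mathbb T$ are chosen so that the points under discussion have finite coordinates. Clearing denominators identifies $\mathcal P$ with the polynomials in $(x,y)$ having the same degree bounds. Atoms become nonzero multiples of evaluations at real points. Complex conjugation of subschemes and subspaces refers to these coordinates.

**Lemma 4.** *Let $h_k$ be the complete symmetric polynomial of degree $k$ in the Chern roots of the bundle $\mathcal O_Z$. Then*
$$\int_{H_{2k+1}}h_k^2=\pm\frac1{2k+1}\binom{3k}{k}^2 .$$
*This integer is odd if the binary expansion of $k$ has no two adjacent ones.*

*Proof:* Put $n=2k+1$ and $F=h_k^2$, which has degree $n-1$. Let $J_1,\dots,J_n$ be the Jucys–Murphy elements. Their $i$th elementary symmetric polynomial is the sum of the permutations of degree $i$. Also, $F(J)$ acts on an irreducible representation by the value of $F$ at the contents of its Young diagram [18].

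By (H1)–(H3), the sum of the $n$-cycles generates the top cohomology and integrates to $\pm1$ over $H_n$. Up to sign, the integral is therefore the coefficient of one $n$-cycle in $F(J)$. Only hook representations have nonzero character on an $n$-cycle, so this coefficient is
$$\frac1{n!}\sum_{a=0}^{n-1}(-1)^a\binom{n-1}{a}F(-a,1-a,\dots,n-1-a)=\frac{F(1,\dots,1)}{n}.$$
The equality is the $(n-1)$st finite difference of a polynomial of degree $n-1$. An equivalent formula appears in [19].

Now $h_k(1,\dots,1)=\binom{3k}{k}$. This is odd when adding $k$ and $2k$ in binary produces no carry. ∎

The upper bounds use a dimension count on the tones $0,\dots,N_f-1$. Call a subspace $V\subset\mathbb C^{N_0\times N_T}$ of dimension at most $r$ *admissible* if there is a monic polynomial $P$ of degree $r$ with the following properties:

1. Its roots lie on the delay arc $\{e^{-\mathrm j2\pi t}:0\le t\le\lambda\}$.
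2. Every column of every $\mathbf G\in V$ obeys the recurrence with characteristic polynomial $P$.
3. The space $V$ is invariant under the shift $f\mapsto f+1$, with the last row supplied by the recurrence.

Spans of at most $r$ atoms are admissible. So are their limits in a Grassmannian, since the possible polynomials $P$ form a compact set.

We also use the Pólya–Szegő bound [20, Part III, Problem 206.2]. Consider a nonzero function $\sum_sP_s(\xi)e^{\alpha_s\xi}$ with real $\alpha_s$ and $\sum_s(\deg P_s+1)\le b$. In a closed horizontal strip of height $\ell$, it has at most $b-1+\ell(\max\alpha_s-\min\alpha_s)/2\pi$ zeros. Hence a nonzero sequence obeying a recurrence of order $b$ with roots on the delay arc satisfies
$$\#\{\text{pilot tones on which it vanishes}\}\le b-1+\Lambda. \tag{11}$$

If $\mathbf G$ has zero rows on exactly $t$ pilot tones, define its *excess* as $\nu=\max\{t-\Lambda,0\}$.

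**Lemma 5.** *Let $\mathcal V$ be a semialgebraic family of admissible subspaces, of dimension at most $D$. Every nonzero element of these subspaces has excess at most $r-1$. If $0\le\nu\le r-1$ and*
$$D+2(r-\nu-1)<2N_t(N_f'-\nu), \tag{12}$$
*then for almost every design, no such element of excess $\nu$ lies in $\ker\Phi$.*

*Proof:* Fix a set $\mathcal T$ of $t$ pilot tones, and let $\nu=\max\{t-\Lambda,0\}$. Suppose a nonzero $\mathbf G\in V\in\mathcal V$ vanishes on $\mathcal T$. Choose a nonzero column of $\mathbf G$, and let $U$ be the projection of $V$ onto that column.

The space $U$ is shift invariant, so it is the full solution space of a divisor of $P$. By (11), $\nu<\dim U\le r$. Hence $U$ contains the solution space of a divisor of degree $\nu$. By (11) again, restriction to $\mathcal T$ is injective on that smaller space. The elements of $V$ vanishing on $\mathcal T$ therefore form a space of dimension at most $r-\nu$.

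Consider all complex lines, in all members of $\mathcal V$, whose set of zero pilot rows is exactly $\mathcal T$. They form a semialgebraic set of dimension at most $D+2(r-\nu-1)$. The designs annihilating any one such line form a linear space of real codimension
$$2N_t(N_f-t)\ge2N_t(N_f'-\nu).$$
By (12) and the semialgebraic fiber-dimension bound [21], the union of these spaces has measure zero. There are finitely many sets $\mathcal T$. ∎

*Proof of Theorem 2(a):* The condition on $N_f$ follows from Lemma 1. For the other claim, we show that every subspace $K\subset\mathcal P^*$ of codimension $3S-2$ contains a nonzero element of $\operatorname{cl}\mathcal C_r$. For $S=1$, the span of any two distinct atoms meets $K$ nontrivially. Assume $S\ge2$.

Put $k=S-1$. Write $k=k_1+k_2$, where $k_1$ takes the binary digits of $k$ in even positions and $k_2$ takes those in odd positions. Neither has two adjacent ones. Choose two distinct points in the interior of the allowed delay-angle region. Let
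$$Y=H_{2k_1+1}\times H_{2k_2+1}$$
parametrize subschemes having these lengths at the two points. Their total length is $2S$, and $\dim Y=2k$.

In the Grassmannian of $r$-planes in $\mathcal P^*$, the condition $V\cap K\ne\{0\}$ defines a special Schubert variety of codimension $(3S-2)-r+1=k$. Its class is $c_k(\mathcal P^*/V)$. Under $Z\mapsto V_Z$, this class pulls back to $h_k$.

By Kleiman's transversality theorem [22], for all pairs $(K,K')$ in a nonempty Zariski-open set, the set
$$\{Z\in Y:\ V_Z\cap K\ne\{0\},\ V_Z\cap K'\ne\{0\}\} \tag{13}$$
has exactly $\int_Yh_k^2$ points. By (H2), we may also require all these points to be curvilinear in both factors.

On $Y$ we have $h_k=\sum_{a+b=k}h_a'h_b''$, where primes denote classes from the two factors. Squaring modulo two removes the cross terms. Only $(a,b)=(k_1,k_2)$ then contributes to the integral. Lemma 4 gives
$$\int_Yh_k^2\equiv\int_{H_{2k_1+1}}h_{k_1}^2\cdot\int_{H_{2k_2+1}}h_{k_2}^2\equiv1\pmod2 .$$

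Now take $K'=\bar K$. In an affine chart, a nonzero polynomial in $(K,K')$ cannot vanish at $(K,\bar K)$ for all $K$ in a nonempty Euclidean-open set. The count therefore applies for a dense set of $K$. For these $K$, conjugation is an involution of the set (13). That set has odd size, so it contains a real subscheme $Z$.

Each component of $Z$ has an ideal $(y-\phi(x),x^n)$ with real $\phi$, up to exchanging coordinates. It is the limit, as $\epsilon\to0$, of the real points $(\epsilon s,\phi(\epsilon s))$, $s=1,\dots,n$. These are allowed paths for small $\epsilon$. Thus $V_Z\subset\operatorname{cl}\mathcal C_r$, and $K$ contains a unit vector of $\operatorname{cl}\mathcal C_r$. By compactness, this conclusion extends from a dense set of $K$ to every $K$. ∎

*Proof of Theorem 2(b):* The hypothesis forces $\lambda<1$. A common shift of all delays preserves both $\|\mathbf G\|$ and $\|\Phi(\mathbf G)\|$, so we may normalize the smallest delay to zero.

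We first treat a very narrow sector. Let $\mathcal V$ consist of all limits of spans of $r$ distinct atoms whose smallest delay is zero and whose variables $w_s$ all tend to $1$. This is a semialgebraic family of admissible subspaces.

By (H1), each member equals $V_Z$ for a subscheme $Z$ that is real in the coordinates (10). Its support consists of real points on the line $w=1$ and includes $(z,w)=(1,1)$. Suppose there are $q$ support points, with lengths $r_1,\dots,r_q$. By (H2), such subschemes form a set of real dimension at most
$$(q-1)+\sum_i(r_i-1)=r-1 .$$
We can therefore take $D=r-1$ in Lemma 5.

If $N_t=1$, inequality (12) reads $6S-3<2N_f'$, which holds. If $N_t\ge2$, then $N_f'\geq r$ gives (12) for every $\nu<S$. It remains to treat $N_t\ge2$ and a nonzero $\mathbf G\in V_Z$ of excess at least $S$.

Let $\ell$ be the functional on $\mathcal O_Z$ that defines $\mathbf G$. The element $w-1$ is nilpotent in $\mathcal O_Z$. Hence there is a largest $d<r$ for which the sequence
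$$c(f)=\ell\big(z^f(w-1)^d\big)$$
is nonzero. Since $d<N_T$, this sequence vanishes on every zero row of $\mathbf G$. By (11), its minimal recurrence has order $b\ge S+1$.

Suppose $d\ge1$, and suppose $A(z)+B(z)(w-1)=0$ in $\mathcal O_Z$ with $\deg A,\deg B<b$. Multiply by $z^f(w-1)^d$ and apply $\ell$. This shows that $A$ annihilates the sequence $c$, so $A=0$. Multiplying instead by $z^f(w-1)^{d-1}$ now gives $B=0$. Thus $\dim\mathcal O_Z\ge2b>r$, a contradiction.

So $d=0$, and every row of $\mathbf G$ is a multiple of the all-ones vector. Some pilot row is nonzero, because $N_f\ge r$. For almost every design, no $\mathbf X_f$ annihilates the all-ones vector. We conclude that almost every design is injective on every member of $\mathcal V$.

Fix such a design. It is stable on the sector $|w-1|\le\epsilon$ for some $\epsilon>0$. Otherwise there would be unit-norm elements of $\mathcal C_r$ with all $w_s\to1$ and with outputs tending to zero. Each lies in a span of $r$ distinct atoms, which we normalize as above. A convergent subsequence would give a nonzero kernel element in a member of $\mathcal V$.

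Finally, some Möbius automorphism $\psi=\psi_1/\psi_0$ of $\mathbb T$ maps $\Theta$ into this narrow sector. With $\mathbf a(w)=(w^m)_{m<N_T}$, there is an invertible matrix $\mathbf M$ such that
$$\mathbf M\mathbf a(w)=\psi_0(w)^{N_T-1}\mathbf a(\psi(w)).$$
The map $\mathbf G\mapsto\mathbf G\mathbf M^\top$ thus sends channels on $\Theta$ to channels on the narrow sector with the same delays. The pilots $\mathbf X_f\mathbf M$ are stable on $\Theta$.

For the last assertion of the theorem, use $3S-1$ tones if $N_t=1$ and $2S$ tones otherwise. In both cases $\Lambda=0$ when $\lambda<1/(3S-2)$. Additional tones preserve stability. ∎

*Proof of Theorem 3:* Let $\mathcal V$ be the closure of the family of spans of at most $r$ linearly independent atoms with smallest delay zero. It is compact, and its members are admissible. Closure preserves semialgebraic dimension [21], so we can take $D=2r-1$.

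Inequality (12) is most restrictive at $\nu=r-1$, where it is equivalent to (9). Almost every design is therefore injective on every member of $\mathcal V$. Compactness gives a uniform lower bound on $\|\Phi(\mathbf G)\|/\|\mathbf G\|$ over these subspaces. Shifting the delays extends the bound to $\mathcal C_r$. ∎

### A. Discussion

On a sector, $2S$ pilots identify the channel, but at least $S-1$ more are needed for stability. This cost is not specific to OFDM, since Theorem 2(a) covers arbitrary linear measurements. It comes from two tight clusters of paths, which can be placed anywhere in the interior of the allowed region.

The stability in (3) concerns the channel matrix. It makes no claim about the individual parameters of nearly coincident paths. We also do not claim that the explicit designs of Section III are stable.

## V. Numerical Examples

We evaluate the bounds, without simulation, at the system parameters of [1]: $N_T=64$, $N_0=1024$, bandwidth $25.12$ MHz, and delay spread $12.7\,\mu$s. These give $\lambda\approx0.3115$. For $S=32$, the following designs suffice.

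| Pilots | Angles | Guarantee | $(N_t,N_f)$ | $N_{tr}$ | Proved lower bound on $N_{tr}$ |
|---|---|---|---|---|---|
| RBD | all | identifying | (64, 64) | 4096 | 4096 |
| Order at most 8 | all | identifying | (8, 64) | 512 | 512 |
| DBD | sector | identifying | (1, 64) | 64 | 64 |
| DBD | all | identifying | (1, 96) | 96 | 64 (96 if $\lambda=1$) |
| DBD | sector | stable | (1, 137) | 137 | 95 |
| Complex Gaussian DBD | all | stable | (1, 183) | 183 | 95 |

The experiments in [1] use $200$ paths, so that $N_T<2S$. Theorem 3 still applies and gives stability with $(N_t,N_f)=(4,723)$, or $2892$ pilots. The argument of Lemma 1, with $N_T$ angles in its second part, shows that the RBD model needs at least $64\cdot400=25{,}600$ pilots.

## VI. Conclusion

For arrays of at least $2S$ antennas, we determined the tones, symbols, and pilot matrices needed to identify every $S$-path channel, both on a sector and on the full delay-angle torus. Repeated pilots cost $4S^2$ observations, whereas distinct pilots cost $2S$ and $3S$, respectively. Stability requires at least $3S-1$ observations, and this is exact on sectors with a short delay spread.

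Several cases remain open. For one symbol, all angles, and $\lambda<1$, we know only that the identification threshold lies between $2S$ and $3S$. The exact stable threshold is undetermined for long delay spreads or unrestricted angles, as are the exact thresholds for $N_T<2S$. For practical use, the next steps are to bound the constant in (3) and to impose unit-modulus beamforming weights.

## References

[1] Z. Shakeri, B. Taki, A. L. F. de Almeida, M. Ghassemi, and W. U. Bajwa, "Revisiting sparse channel estimation in massive MIMO-OFDM systems," in *Proc. IEEE SPAWC*, 2019.

[2] Z. Gao, L. Dai, Z. Lu, C. Yuen, and Z. Wang, "Super-resolution sparse MIMO-OFDM channel estimation based on spatial and temporal correlations," arXiv:1507.05441.

[3] G. Wunder, S. Stefanatos, A. Flinth, I. Roth, and G. Caire, "Low-overhead hierarchically-sparse channel estimation for multiuser wideband massive MIMO," arXiv:1806.00815.

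[4] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[5] A. Cuyt and W.-s. Lee, "Multivariate exponential analysis from the minimal number of samples," *Adv. Comput. Math.*, vol. 44, 2018.

[6] B. Diederichs, M. N. Kolountzakis, and E. Papageorgiou, "How many Fourier coefficients are needed?" *Monatsh. Math.*, vol. 200, 2023.

[7] P. V. M. Blagojević, F. R. Cohen, W. Lück, and G. M. Ziegler, "On complex highly regular embeddings and the extended Vassiliev conjecture," *Int. Math. Res. Not.*, 2016.

[8] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, and M. Michałek, "Constructions of $k$-regular maps using finite local schemes," *J. Eur. Math. Soc.*, vol. 21, 2019.

[9] P. Milanfar, G. C. Verghese, W. C. Karl, and A. S. Willsky, "Reconstructing polygons from moments with connections to array processing," *IEEE Trans. Signal Process.*, vol. 43, 1995.

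[10] H. Yan, V. Boljanovic, and D. Cabric, "Wideband millimeter-wave beam training with true-time-delay array architecture," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2019.

[11] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[12] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[13] G. D. Forney, "On decoding BCH codes," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[14] R. E. Jamison, "Covering finite fields with cosets of subspaces," *J. Combin. Theory Ser. A*, vol. 22, 1977.

[15] H. Nakajima, *Lectures on Hilbert Schemes of Points on Surfaces*. Amer. Math. Soc., 1999.

[16] J. Briançon, "Description de $\mathrm{Hilb}^n\,\mathbb C\{x,y\}$," *Invent. Math.*, vol. 41, 1977.

[17] M. Lehn and C. Sorger, "Symmetric groups and the cup product on the cohomology of Hilbert schemes," *Duke Math. J.*, vol. 110, 2001.

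[18] A.-A. A. Jucys, "Symmetric polynomials and the center of the symmetric group ring," *Rep. Math. Phys.*, vol. 5, 1974.

[19] S. Matsumoto and J. Novak, "Jucys–Murphy elements and unitary matrix integrals," *Int. Math. Res. Not.*, 2013.

[20] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Springer, 1972.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[22] S. L. Kleiman, "The transversality of a general translate," *Compositio Math.*, vol. 28, 1974.
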